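# Binary discretization is optimal for hybrid Ising-semidefinite copositivity checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising solvers act on binary variables, so a hybrid algorithm for mixed-binary quadratic programming must decide which machine handles the continuous ones. The copositive framework of Brown, Bernal Neira, Venturelli and Pavone gives them to the Ising solver, at a cost of order $n\log(1/\epsilon)$ spins for accuracy $\epsilon$. We ask whether the classical computer could carry these digits instead, allowing any convex formulation that couples Ising constraints with a semidefinite program. For unrestricted continuous variables it can: $n$ spins and a matrix inequality of order $2n+1$ are exact. We prove that it cannot for copositivity, or even for convex quadratic minimization over $\{0,1\}^n\times[0,1]^n$. If $\epsilon\le n^{-C}$, a formulation with $T$ Ising constraints on $N$ spins has either a semidefinite part of order $2^{\Omega(n)}$ or $N+\log T=\Omega(n\log(1/\epsilon))$. For the convex problem, each alternative matches what one machine needs on its own, up to the constant in the $\Omega$. The bound is unconditional.

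## 1 Introduction

Quantum annealers, coherent Ising machines and related devices search for the minimum of a quadratic function of binary variables, or spins. The number of spins limits the problems they can accept. Hybrid algorithms aim to spend spins only on the part of a problem that a classical computer finds hard.

Brown, Bernal Neira, Venturelli and Pavone [1] proposed such an algorithm for mixed-binary quadratic programs. They apply a cutting-plane method to the copositive dual of Burer's reformulation [2], and use an Ising solver to look for a vector $z\in[0,1]^n$ with $z^\top Mz<0$. Each coordinate of $z$ is written with $k$ bits. The classical work is polynomial, but the number of spins grows with the required accuracy.

This looks wasteful. The combinatorial content of a certificate of non-copositivity is its support, which takes $n$ bits. Once a minimal support is known, the certificate is an eigenvector, which a classical computer finds to high accuracy. One might therefore expect a better convex formulation, in which the Ising solver handles supports and a semidefinite program (SDP) handles digits. We show that there is none.

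**Contributions.** We study formulations with $T$ Ising constraints on $N$ spins each and a linear matrix inequality (LMI) of order $r$, coupled through arbitrary auxiliary variables.

1. For convex quadratic minimization over $\{0,1\}^n\times[0,1]^n$, we prove that accuracy $\epsilon\le n^{-C}$ forces $r\ge2^{cn}$ or $N+\log T\ge cn\log(1/\epsilon)$. Both alternatives are tight up to the constant $c$.
2. We deduce the same dichotomy for copositivity. When $T$ and $r$ are subexponential, the discretization in [1] therefore uses the optimal number of spins up to a constant factor.
3. We show that an exact formulation of the convex problem needs an LMI of exponential order even if any finite number of linear inequalities is allowed for free.

Separate lower bounds for linear and semidefinite programs do not imply these statements, because the two can cooperate. If $[0,1]^n$ is replaced by $\mathbb R^n$, neither has a small exact formulation, but together they have one with $N=n$ and $r=2n+1$.

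### 1.1 Related Work

Existing analyses of discretized copositivity checks give sufficient grid sizes; see [1] and the survey [3]. Benders decomposition avoids discretizing the continuous variables of the problem [4], but may need exponentially many cuts. Continuous-variable machines [5] avoid discretization by changing the hardware. We know of no earlier lower bound that makes the number of spins in a hybrid formulation grow with the accuracy.

Our model belongs to the theory of extended formulations [6, 7]. Exponential lower bounds for linear programs were proved in [8], and the first superpolynomial bounds for SDPs by Lee, Raghavendra and Steurer [9]. The latter were recently raised to $2^{\tilde\Omega(n)}$ by Kothari and Lin [10] and to $2^{\Omega(n)}$ by Pelleriti and Pokutta [11]; see [12] for matchings. Since an Ising constraint consists of $2^N$ linear inequalities, [11] gives $r+T2^N\ge2^{\Omega(n)}$. This is the strongest earlier bound we know for our question, and it yields only $\Omega(n)$ spins. No bound on total size can do better for the convex problem, which has an exact SDP of order $2^{O(n)}$.

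Other results concern curved cones. Polyhedral approximations of spectrahedra can require exponential or weakly exponential size [13, 14], but a hybrid formulation has an LMI at its disposal. The copositive cone has no exact lift with semidefinite blocks of order below $n$ [15], and none at all for $n\ge5$ [16]. These results give no rate in $\epsilon$. On the positive side, Wei, Atamtürk, Gómez and Küçükyavuz [17] convexify a *fixed* convex quadratic with indicator variables using one LMI and one polytope with at most $2^n$ vertices. In our setting the quadratic is part of the input, as it is for a copositivity oracle.

Our proof uses two tools of known types, for which we give direct proofs. Lemma 5.2 decomposes a product into nonnegative functions of few coordinates, in the tradition of [18, 19]. It uses a real inner product whose small discrepancy is the phenomenon behind [20]. Lemma 5.3 combines the pattern matrices of [9] with Grigoriev's knapsack functional [21], and is an exponential bound of the kind established in [10, 11, 12]. The main new ingredient is a family of instances on which the two tools can be applied separately to the two parts of a formulation. It draws on secret sharing by linear codes [22] and on expander matrices from sparse recovery [23].

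**Organization.** Section 2 defines the model. Section 3 gives the upper bounds, states the lower bound with a sketch of its proof, and applies it to copositivity. Section 4 concludes. The Appendix contains the complete proof of the lower bound.

## 2 Preliminaries

### 2.1 Notation and Terminology

We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, and $w_J$ for the restriction of a vector $w$ to an index set $J$. Vector norms are Euclidean unless marked, and logarithms are to base two. The cone of positive semidefinite matrices of order $r$ is $\mathcal S^r_+$, and $\|\cdot\|_F$ is the Frobenius norm.

We identify a quadratic function $q$ with the symmetric matrix $Q$ for which $q(y)=(y,1)^\top Q(y,1)$, and write $\|q\|$ for the spectral norm of $Q$.

### 2.2 Problem Setting

In each of the following problems, an *instance* is a quadratic function $q$, and the task is to decide whether $q\ge0$ on $\mathcal X$.

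| Problem | Instances | Domain $\mathcal X$ |
|---|---|---|
| $\mathrm{COP}_n$ | $q(z)=z^\top Mz$ | $\{z\in\mathbb R^n_{\ge0}:\max_i z_i=1\}$ |
| $\mathrm{CVX}_n$ | convex $q(\beta,v)$ | $\{0,1\}^n\times[0,1]^n$ |
| $\mathrm{FREE}_n$ | convex $q(\beta,v)$ | $\{0,1\}^n\times\mathbb R^n$ |

The first is the copositivity check. In the other two, varying the constant term of $q$ turns the decision problem into minimization.

**Definition 2.1 (Hybrid Formulation).** A hybrid formulation of size $(N,T,r)$ is a system
$$
\min_{\hat z\in\{0,1\}^N}E_j(\hat z;q,\xi)\ge0\quad(j=1,\dots,T),\qquad L(q,\xi)\in\mathcal S^r_+,\tag{1}
$$
together with any number of linear equations in $(q,\xi)$. Here $\xi$ is a vector of auxiliary variables, each $E_j$ is quadratic in $\hat z$ and affine in $(q,\xi)$, and $L$ is affine. The formulation *accepts* $q$ if the system has a solution $\xi$, and otherwise *rejects* it.

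**Definition 2.2 (Accuracy).** A formulation is *$\epsilon$-accurate* if, among instances with $\|q\|\le1$, it accepts those with $\inf_{\mathcal X}q\ge\epsilon$ and rejects those with $\inf_{\mathcal X}q<-\epsilon$. It is *exact* if the instances it accepts are precisely those that are nonnegative on $\mathcal X$.

System (1) is convex in $(q,\xi)$. Separating over it takes $T$ Ising calls and one eigenvalue computation, so it can replace the copositivity constraint in a cutting-plane method. The check in [1] is the case $T=1$, $r=0$, with $E_1=\hat z^\top\mathcal D^\top M\mathcal D\hat z$ and $\mathcal D$ the binary expansion matrix.

## 3 Main Results

We first record what each machine can do alone, and one case where they cooperate well. We then state the lower bound and transfer it to copositivity.

### 3.1 Three formulations

The following constructions are standard; for the grid error in (a), compare [24].

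**Proposition 3.1 (Upper Bounds).** Let $k=\lceil\log(1+\sqrt{n/\epsilon})\rceil$.

(a) $\mathrm{COP}_n$ and $\mathrm{CVX}_n$ have $\epsilon$-accurate formulations of sizes $(kn,1,0)$ and $((k+1)n,1,0)$, respectively.

(b) $\mathrm{CVX}_n$ has an exact formulation of size $(0,1,(3n+1)2^n)$.

(c) $\mathrm{FREE}_n$ has an exact formulation of size $(n,1,2n+1)$.

*Proof.* (a) Require $q\ge0$ when the continuous coordinates lie in $\{0,1/K,\dots,1\}$, where $K=2^k-1$. Nonnegative instances pass, using homogeneity in the case of $\mathrm{COP}_n$. If $q(y)<-\epsilon$, round the continuous coordinates of $y$ independently and without bias to neighboring grid points. The expected value of $q$ rises by at most $n/(4K^2)<\epsilon$, so some grid point has negative value.

(b) By Lagrangian duality, $q(\beta,\cdot)\ge0$ on $[0,1]^n$ if and only if there are $\nu,\nu'\ge0$ with $q(\beta,v)-\nu^\top v-\nu'^\top(\mathbf 1-v)\ge0$ on $\mathbb R^n$. This is an LMI of order $n+1$ with $2n$ sign constraints. Impose it for every $\beta$.

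(c) Let $\xi$ be a quadratic function of $\beta$ alone. Require $\xi\ge0$ on $\{0,1\}^n$ and $q-\xi\in\mathcal S^{2n+1}_+$. These conditions imply $q\ge0$ on $\mathcal X$. Conversely, suppose $q=v^\top Gv+2v^\top w(\beta)+q_0(\beta)$ is nonnegative on $\mathcal X$. Then $G\succeq0$, and the affine map $w$ takes values in the range of $G$ for binary $\beta$, hence for all $\beta$. The Schur complement $\xi=q_0-w^\top G^+w$ meets both conditions. ∎

### 3.2 The lower bound

Part (c) is the division of labor one would hope for. Bounds on the continuous variables destroy it.

**Theorem 3.2 (Spins or Exponential Size).** There are constants $c,C>0$ such that, for $n\ge C$ and $0<\epsilon\le n^{-C}$, every $\epsilon$-accurate hybrid formulation of $\mathrm{CVX}_n$ satisfies
$$
r\ge2^{cn}\qquad\text{or}\qquad N+\log T\ge cn\log(1/\epsilon).\tag{2}
$$

*Proof Sketch.* By duality, a formulation writes each nonnegative instance, up to a small error, as the sum of a nonnegative Ising part and a nonnegative semidefinite part. We construct convex instances whose value at suitable test points is approximately
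$$
m\lambda^2(s-p/2)^2-\lambda+2/m.
$$
Here $m$ and the odd integer $p$ are proportional to $n$, $s$ is a sum of $p$ binary variables, and $\lambda$ is an affine function of the continuous variables.

At $\lambda=0$ the instance nearly vanishes, so the Ising part does too. A random mask spreads $\lambda$ over $m$ quantities, any small fraction of which reveals little about it. Resolving one such quantity costs the Ising part $\Omega(\log(1/\epsilon))$ spins. If the second alternative fails, the Ising part must therefore nearly vanish on average at $\lambda=1$ as well. There the semidefinite part is left to certify that the integer $s$ differs from $p/2$, which takes exponential size. The Appendix gives the complete proof. ∎

An exact formulation is $\epsilon$-accurate for every $\epsilon$. Letting $\epsilon\to0$ gives the following.

**Corollary 3.3 (Exact Formulations).** For $n\ge C$, every exact formulation of $\mathrm{CVX}_n$ by an LMI and finitely many linear inequalities has an LMI of order at least $2^{cn}$.

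### 3.3 Application to Copositivity Checks

**Theorem 3.4 (Optimality of Discretization).** After a change of the constants $c,C$, Theorem 3.2 also holds for $\mathrm{COP}_n$. In particular, if $T$ and $r$ are limited to $2^{o(n)}$ and $\epsilon\le n^{-C}$, the least possible number of spins is $\Theta(n\log(1/\epsilon))$.

*Proof.* We use a dual matrix of Burer's reformulation with explicit multipliers, in the spirit of [1, 25]. Consider an $\epsilon$-accurate formulation of $\mathrm{COP}_{n'}$, with $n'$ large and $\epsilon\le(n')^{-C}$. Put $n=\lfloor(n'-1)/4\rfloor$ and $\eta=2n^{3/2}\sqrt\epsilon\le1$.

Let $q$ be an instance of $\mathrm{CVX}_n$ with $\|q\|\le1$. The function $q+\sum_i\beta_i(1-\beta_i)$ is concave in each $\beta_i$, so its minimum over $[0,1]^{2n}$ equals $\min_{\mathcal X}q$. Its homogenization $\tilde q(y,y_0)$ has norm at most $2+\sqrt n/2\le n$.

Write $z=(y,y_0,\bar y,w)\in\mathbb R^{n'}$, where $w$ consists of at most three padding coordinates, and let $\Delta=y+\bar y-y_0\mathbf 1$. Define
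$$
z^\top M(q)z=\frac{\eta}{4n^3}\Big(\tilde q(y,y_0)+2\eta\|z\|^2+\frac{n^2}{\eta}\|\Delta\|^2\Big).
$$
The matrix $M(q)$ is affine in $q$. Its spectral norm is at most $1$, because $\|\Delta\|^2\le(2n+2)\|z\|^2$.

Suppose $q\ge0$ on $\mathcal X$, and let $z\ge0$. Put $y'_i=\min(y_i,y_0)$. Then $\tilde q(y',y_0)\ge0$ and $\|y-y'\|\le\|\Delta\|$, so
$$
\tilde q(y,y_0)\ge-2n\|z\|\|\Delta\|\ge-\eta\|z\|^2-\frac{n^2}{\eta}\|\Delta\|^2.
$$
Hence $z^\top M(q)z\ge\epsilon\|z\|^2$, and $M(q)$ is accepted.

Suppose instead that $q(y)<-5n\eta$ for some $y\in\mathcal X$. The vector $z=(y,1,\mathbf 1-y,0)$ has $\Delta=0$ and $\|z\|^2\le2n+1$. Thus $z^\top M(q)z<-\eta^2/(4n^3)=-\epsilon$, and $M(q)$ is rejected.

We have obtained a formulation of $\mathrm{CVX}_n$ of the same size and of accuracy $5n\eta$, which is at most $\epsilon^{1/3}$ for large $C$. Theorem 3.2 gives the lower bound, and Proposition 3.1(a) gives the matching upper bound. ∎

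### 3.4 Discussion

**Hardware.** The proof uses only that the solver has $2^N$ states. Higher-order couplings, full connectivity and unlimited coupling precision therefore do not help. An ideal continuous-variable machine [5] performs the check exactly with $n$ modes. Theorem 3.4 shows that no subexponential SDP lets a binary machine match this, which supports the case made in [1] for such devices.

**Speed-ups.** At accuracy $\epsilon=2^{-n}$, a formulation with subexponential $T$ and $r$ needs $\Omega(n^2)$ spins. A solver with running time $\exp(\Theta(\sqrt N))$, the empirical scaling quoted in [1] for coherent Ising machines, then takes time $\exp(\Omega(n))$ per call.

**Scope.** Like other extension complexity bounds, ours concerns one formulation that serves all instances of a given dimension. It does not cover algorithms that choose a new formulation after inspecting the instance. An unconditional bound for all polynomial-time algorithms would imply $\mathrm P\ne\mathrm{NP}$. Special families, such as the maximum clique matrices in [1], can need far fewer spins. Our constants are poor, and the result is asymptotic.

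## 4 Conclusions

In a convex formulation of the copositivity check, an SDP of subexponential size can save at most a constant factor in spins over plain binary expansion. The same holds for convex objectives with bounded continuous variables, although unrestricted continuous variables cost no spins at all.

Two questions remain. Proposition 3.1 spends about half a spin per variable for each further bit of accuracy, and we do not know whether an SDP can lower this constant. We also do not know what happens at coarse accuracies, such as an additive error proportional to $n$, where our instances give no information.

## 5 Appendix

This appendix proves Theorem 3.2. Throughout, $\mathcal X=\{0,1\}^n\times[0,1]^n$.

### 5.1 From formulations to factorizations

We begin with the usual duality argument [6, 7], keeping the two parts of the formulation apart.

**Lemma 5.1 (Factorization).** Suppose $\mathrm{CVX}_n$ has an $\epsilon$-accurate formulation of size $(N,T,r)$ with $\epsilon\le1/2$. Put $R=T2^N+1$ and $r'=r+6n+2$. There are Borel functions $f_j,g_j\ge0$ and Borel maps $A,B$ into $\mathcal S_+^{r'}$ such that
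$$
q(y)+2\epsilon=\sum_{j=1}^Rf_j(q)g_j(y)+\langle A(q),B(y)\rangle
$$
for all $y\in\mathcal X$ and all convex $q$ that are nonnegative on $\mathcal X$ and have $\|q\|\le1/2$.

*Proof.* Append to $L$ the conditions that $q$ is convex and $\|q\|\le1$. These are LMIs of orders $2n$ and $4n+2$. Let $\mathcal P$ be the resulting feasible set of pairs $(q,\xi)$. It is nonempty, and $q(y)+\epsilon\ge0$ on $\mathcal P$ for every $y\in\mathcal X$.

Let $s(q,\xi)$ list all the energies $E_j(\hat z;q,\xi)$ and the enlarged matrix $L$. Let $\mathcal F$ be the smallest face of $\mathbb R_{\ge0}^{R-1}\times\mathcal S_+^{r'}$ containing $s(\mathcal P)$. This face is self-dual in its span, and $s(\mathcal P)$ meets its relative interior. Within its affine hull, $\mathcal P$ is defined by $s\in\mathcal F$. Conic duality under Slater's condition therefore gives $\zeta(y)\in\mathcal F$ and $g_R(y)\ge0$ with
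$$
q(y)+\epsilon=\langle s(q,\xi),\zeta(y)\rangle+g_R(y)\quad\text{on }\mathcal P.
$$
For $q$ as in the statement, $q+\epsilon$ is accepted. Apply the identity to $q+\epsilon$ and a feasible $\xi$, and set $f_R=1$. All the sets involved are semialgebraic, so the choices can be made semialgebraic, and hence Borel. ∎

### 5.2 The Ising part

For $u,x\in\mathbb R^3$, define the residual
$$
\rho(u,x)=5x_3-1-u_3-u_1x_1-u_2x_2.
$$
For $\tau\in[-1,1]^m$, define a distribution $\mu_\tau$ on pairs $u,x\in([0,1]^3)^m$ as follows. All coordinates of $u$, and the first two coordinates of each block $x_i$, are independent and uniform. The third coordinate of $x_i$ is determined by $\rho(u_i,x_i)=\tau_i$, and always lies in $[0,1]$.

**Lemma 5.2 (Local Decomposition).** Let $\Theta\subset[-\sigma,\sigma]$ be finite, with $\sigma\le1$. Let $f,g\ge0$ be Borel functions on $([0,1]^3)^m$ with $f(u)g(x)\le1$ for all $u,x$. Then there are functions $F_J$ such that, for all $\tau\in\Theta^m$,
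$$
\mathbb E_{\mu_\tau}f(u)g(x)=\sum_{J\subseteq[m]}F_J(\tau_J),\qquad0\le F_J\le3^m(4\pi\sigma)^{|J|}.
$$

*Proof.* First consider one block, and write $u'=(u_1,u_2)$ and $x'=(x_1,x_2)$. For a bounded Borel function $g$ on $[0,1]^3$, extended by zero, put $\tilde g(x',s)=g(x',(1+s)/5)$ and
$$
(P_\tau g)(u)=\int\tilde g(x',u_3+u'^\top x'+\tau)\,dx'.
$$
We have $\|\tilde g\|_2=\sqrt5\|g\|_2$. By Cauchy–Schwarz, $\|P_\tau g\|_2\le\sqrt5\|g\|_2$ on $[0,1]^3$.

Let $\hat g$ be the Fourier transform of $\tilde g$. The Fourier transform of $P_\tau g$ in $u_3$, at frequency $\omega$, is $e^{2\pi i\omega\tau}\hat g(-\omega u',\omega)$. Plancherel's theorem and the substitution $u'\mapsto-\omega u'$ give
$$
\|P_\tau g-P_{\tau'}g\|_2^2\le4\pi^2(\tau-\tau')^2\iint\omega^2|\hat g(-\omega u',\omega)|^2\,du'\,d\omega=20\pi^2(\tau-\tau')^2\|g\|_2^2.
$$

For $g\ge0$ and $\tau\in\Theta$, define pointwise
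$$
O^\circ g=\min_{\tau'\in\Theta}P_{\tau'}g,\qquad O^\tau g=P_\tau g-O^\circ g.
$$
Both are nonnegative. Moreover, $O^\tau g$ is at most the sum of $|P_{\tau'}g-P_{\tau''}g|$ over consecutive elements $\tau',\tau''$ of $\Theta$. Hence
$$
\|O^\circ g\|_2\le\sqrt5\|g\|_2,\qquad\|O^\tau g\|_2\le4\pi\sigma\sqrt5\|g\|_2.\tag{3}
$$

Now take $m$ blocks. The claim is trivial if $f$ or $g$ is identically zero, and otherwise we can rescale so that $f,g\le1$. Let $g_J=O_m\cdots O_1g$, where $O_i$ acts on block $i$ with the other blocks fixed, and equals $O^{\tau_i}$ for $i\in J$ and $O^\circ$ otherwise. Then $g_J\ge0$ depends on $\tau$ only through $\tau_J$.

At step $i$, the linear operator $P_{\tau_i}$ distributes over the existing summands, and each result splits in two. By induction, $P_{\tau_m}\cdots P_{\tau_1}g=\sum_Jg_J$. By (3) and Fubini's theorem, $\|g_J\|_2\le5^{m/2}(4\pi\sigma)^{|J|}$. Take $F_J=\int fg_J\,du$. ∎

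### 5.3 The semidefinite part

Fix $\ell=2^{20}$ and an odd integer $p\ge3$. For $\alpha\in[\ell]^p$ and $b\in(\{0,1\}^\ell)^p$, let $b_\alpha=(b_{1,\alpha_1},\dots,b_{p,\alpha_p})$, and let $|b_\alpha|$ be its number of ones. For a function $S(\alpha,b)$, with $(\alpha,b)$ uniform, define
$$
\tilde{\mathbb E}S=\sum_{j=0}^pw_j\,\mathbb E\big[S\;\big|\;|b_\alpha|=j\big],\qquad w_j=\prod_{0\le i\le p,\ i\ne j}\frac{p/2-i}{j-i}.
$$
The $w_j$ are Lagrange interpolation weights. If $p=2s-1$, then
$$
\prod_{i=0}^p|p/2-i|=\Big(s!\binom{2s}{s}4^{-s}\Big)^2\le\frac{s!(s-1)!}{\pi}.
$$
Dividing by $|p/2-j|\,j!(p-j)!\ge\frac12s!(s-1)!$ shows that $|w_j|\le1$. Thus
$$
|\tilde{\mathbb E}S|\le(p+1)\max|S|,\qquad\tilde{\mathbb E}\,1=1,\qquad\tilde{\mathbb E}(|b_\alpha|-p/2)^2=0.\tag{4}
$$

We use the following theorem of Grigoriev [21]; see also [9, Section 5.1]. *The linear functional on functions of $z\in\{0,1\}^p$ defined by*
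$$
\prod_{i\in I}z_i\ \longmapsto\ \prod_{i=0}^{|I|-1}\frac{p/2-i}{p-i}
$$
*is nonnegative on squares of polynomials of degree less than $p/2$.*

The mean of $\prod_{i\in I}z_i$ given $|z|=j$ is $\prod_{i<|I|}(j-i)/(p-i)$, a polynomial in $j$ of degree at most $p$. So Grigoriev's functional agrees with $\tilde{\mathbb E}$ on functions of $z=b_\alpha$.

**Lemma 5.3 (Knapsack Bound).** If $S(\alpha,b)=\langle A(\alpha),B(b)\rangle\le1$ with $A(\alpha),B(b)\in\mathcal S_+^r$ and $r\le4^p$, then
$$
\tilde{\mathbb E}S\ge-3(p+1)\sqrt r\,2^{-p}.
$$

*Proof.* We first rescale, in the manner of [26]. Restrict to the span of the ranges of the $B(b)$, which can only lower $r$. Choose a matrix of maximum determinant in their convex hull, and make it the identity by a congruence, applying the inverse congruence to the $A(\alpha)$. First-order optimality gives $\operatorname{Tr}B(b)\le r$, and $S\le1$ gives $\operatorname{Tr}A(\alpha)\le1$.

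For a matrix-valued function $Q$, write $\|Q\|_2^2=\mathbb E\|Q\|_F^2$. If $Q$ is defined on $\{0,1\}^\ell$, put $(P_zQ)(j)=\mathbb E[Q(b)\mid b_j=z]$ for $j\in[\ell]$ and $z\in\{0,1\}$. The average of $P_0Q$ and $P_1Q$ is $\mathbb EQ$, and their difference at $j$ is twice the Fourier coefficient of $Q$ at $\{j\}$. With $\gamma=\ell^{-1/2}=2^{-10}$, Parseval's identity gives
$$
\|\tfrac12(P_0+P_1)Q\|_2\le\|Q\|_2,\qquad\|(P_0-P_1)Q\|_2\le2\gamma\|Q\|_2.\tag{5}
$$

We also need an inequality of Powers–Størmer type: for $X,Y\succeq0$,
$$
\|(X-Y)^2\|_F\le\|X^2-Y^2\|_F.\tag{6}
$$
Indeed, if $e$ is a unit eigenvector of $X-Y$ with eigenvalue $\nu$, then $|e^\top(X^2-Y^2)e|=|\nu|\,e^\top(X+Y)e\ge\nu^2$. Squaring and summing over an eigenbasis gives (6).

Let $\chi_J(z)=\prod_{j\in J}(-1)^{z_j}$, and let $\Phi_i(z)$ be the block row with blocks $\gamma^{|J|/2}\chi_J(z)I_r$ for $J\subseteq[i]$. We construct positive semidefinite matrices $Q_i$, depending on $(\alpha_1,\dots,\alpha_i,b_{i+1},\dots,b_p)$, such that
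$$
\Phi_i(z)Q_i\Phi_i(z)^\top=P_{z_i}\cdots P_{z_1}B\ \text{ for all }z,\qquad\|Q_i\|_2\le2^ir.\tag{7}
$$
Here $P_{z_j}$ acts on the block $b_j$.

Start with $Q_0=B$. Given $Q_i$, let $X=(P_0Q_i)^{1/2}$ and $Y=(P_1Q_i)^{1/2}$, with the operators acting on $b_{i+1}$. Put
$$
W_\pm=\frac{X\pm Y}2,\qquad U=\begin{pmatrix}W_+\\ \gamma^{-1/2}W_-\end{pmatrix},\qquad Q_{i+1}=UU^\top.
$$
The product $\Phi_{i+1}(z)U$ equals $\Phi_i(z)X$ if $z_{i+1}=0$ and $\Phi_i(z)Y$ otherwise. This proves the identity in (7). Since $W_+^2\preceq W_+^2+W_-^2=(X^2+Y^2)/2$, inequality (6) gives
$$
\|Q_{i+1}\|_F=\|W_+^2+\gamma^{-1}W_-^2\|_F\le\tfrac12\|X^2+Y^2\|_F+\tfrac1{4\gamma}\|X^2-Y^2\|_F.
$$
By (5), $\|Q_{i+1}\|_2\le2\|Q_i\|_2$, which completes the induction.

Let $U_J(\alpha)$ be the block rows of $Q_p(\alpha)^{1/2}$. Define $V_J=\gamma^{|J|/2}A^{1/2}U_J$ and $V(z)=\sum_J\chi_J(z)V_J$, as matrix-valued functions of $\alpha$. By (7) and $\|A\|_F\le1$,
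$$
\|V(z)\|_2^2=\mathbb E[S\mid b_\alpha=z]\le1,\qquad\|V_J\|_2^2\le\gamma^{|J|}2^pr.
$$
Deleting the terms with $|J|>p/2$ changes $V(z)$ by at most
$$
2^p\gamma^{p/4}2^{p/2}\sqrt r=2^{-p}\sqrt r\le1.
$$
It therefore changes $\|V(z)\|_2^2$ by at most $3\sqrt r\,2^{-p}$. What remains is a sum of squares of polynomials of degree less than $p/2$. Grigoriev's theorem and (4) finish the proof. ∎

### 5.4 Constructing the mask

Set $m=100\ell p$, $d=m/100$ and $\theta=10^{-8}$.

**Lemma 5.4 (Masking Matrix).** There are a nonnegative integer matrix $H$ of size $d\times m$ with column sums $5$, a vector $h\in\mathbb Z^d$, and a set $\Sigma\subseteq[m]$ of size $\ell p$ with the following properties.

(i) For each $a\in\{0,1\}^m$ and each $J$ with $|J|\le\theta m$, some rational $\kappa(a,J)\in[-1,1]^d$ satisfies $(H^\top\kappa(a,J))_J=a_J$.

(ii) Each $b\in\{0,1\}^\Sigma$ extends to a vector $\beta(b)\in\{0,1\}^m$ with $H\beta(b)=h$.

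*Proof.* Let each column be a sum of five independent, uniformly drawn standard basis vectors. The $5j$ draws of $j$ given columns contain at least $2j$ repeats with probability at most $2^{5j}(5j/d)^{2j}$. Summing over all sets of at most $\theta m$ columns gives at most
$$
\sum_{1\le j\le\theta m}(8\cdot10^6\,e\,j/m)^j<1.
$$
Fix an outcome in which every set of $j\le\theta m$ columns has at most $2j$ repeats.

For (i), we follow [23]. Let $w$ be supported on $J$. List the columns of $J$ by decreasing $|w_i|$, and give each draw in column $i$ the weight $|w_i|$. The first $j$ columns contain at most $2j$ repeats, so by partial summation the repeats have total weight at most $2\|w\|_1$. The first draws to hit each row thus have total weight at least $3\|w\|_1$. The triangle inequality in each row gives $\|Hw\|_1\ge\|w\|_1$.

Consequently $Hw\mapsto a^\top w$ is a well-defined functional of norm at most $1$ on a subspace of $(\mathbb R^d,\|\cdot\|_1)$. A norm-preserving extension gives $\kappa(a,J)$. The conditions on this vector define a rational polyhedron, so it can be chosen rational.

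For (ii), note that $H\beta$ takes at most $\binom{5m+d}{d}\le(501e)^{m/100}\le2^{m/2}$ values on $\{0,1\}^m$. Some value $h$ therefore has at least $2^{m/2}>\sum_{i\le m/10}\binom mi$ preimages. By the Sauer–Shelah lemma, these preimages realize every pattern on some set of more than $m/10\ge\ell p$ coordinates. ∎

### 5.5 Constructing the instances

Let $p$ be the largest odd integer for which $6m\le n$, so that $m$ and $p$ are $\Theta(n)$. Put $\delta=\epsilon^{1/8}$. We take $C$ large enough that each of the finitely many fixed polynomials in $n$ occurring below is at most $\delta^{-1/2}$.

Identify $\Sigma$ with $[p]\times[\ell]$. For $\alpha\in[\ell]^p$, let $a\in\{0,1\}^m$ be the indicator of $\{(i,\alpha_i):i\in[p]\}$, so that $a^\top\beta(b)=|b_\alpha|$. Let $\Pi$ be the orthogonal projection onto $\ker H$, and put
$$
\bar\beta=\tfrac12(\beta(\mathbf 1)+\beta(0)),\qquad\lambda(t)=\tfrac1p(\beta(\mathbf 1)-\beta(0))^\top t.
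$$
Then $\lambda(a)=1$, and $\lambda(H^\top\kappa)=0$ for every $\kappa$. For $t\in\mathbb R^m$, define
$$
\phi_\alpha(\beta,t)=m\big((\beta-\bar\beta)^\top t\big)^2+m^2\|\Pi(t-\lambda(t)a)\|^2-\lambda(t)+\frac2m.
$$

**Lemma 5.5 (Two Levels).** Let $\beta\in\{0,1\}^m$ satisfy $H\beta=h$. Then $\phi_\alpha(\beta,t)\ge0$ for all $t$. Moreover, for all $\kappa\in\mathbb R^d$,
$$
\phi_\alpha(\beta,H^\top\kappa)=\frac2m,\qquad\phi_\alpha(\beta,a+H^\top\kappa)=m\Big(a^\top\beta-\frac p2\Big)^2-1+\frac2m.
$$

*Proof.* The two values follow from $\beta-\bar\beta\in\ker H$ and $a^\top\bar\beta=p/2$. For general $t$, with $\lambda=\lambda(t)$, the same facts give
$$
\lambda(a^\top\beta-p/2)=(\beta-\bar\beta)^\top t-(\beta-\bar\beta)^\top\Pi(t-\lambda a).
$$
Since $p$ is odd and $\|\beta-\bar\beta\|^2\le m$,
$$
\lambda^2/4\le2\big((\beta-\bar\beta)^\top t\big)^2+2m\|\Pi(t-\lambda a)\|^2.
$$
Hence $\phi_\alpha\ge m\lambda^2/8-\lambda+2/m=\frac m8(\lambda-4/m)^2\ge0$. ∎

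The function $\phi_\alpha$ has degree four because of the products $\beta_it_i$. We now realize it by a convex quadratic. This is the step that uses the bounds on the continuous variables.

Use $m$ binary variables $\beta_i$ and $6m$ continuous variables, arranged in blocks $v_i^0,v_i^1\in[0,1]^3$. Any remaining variables do not appear in the instance and are zero at all test points. For $u\in([0,1]^3)^m$, define the affine functions
$$
t_i=a_i+\frac{\rho(u_i,v_i^0+v_i^1)}\delta,\qquad t_i'=a_i\beta_i+\frac{\rho(u_i,v_i^1)-(1-\beta_i)\rho(u_i,0)}\delta.
$$
Call $(\beta,v)\in\mathcal X$ *consistent* if $H\beta=h$ and $v_i^{1-\beta_i}=0$ for all $i$. At consistent points, $t_i'=\beta_it_i$.

Let $q^0$ be obtained from $\phi_\alpha(\beta,t)$ by replacing $\beta^\top t$ with $\mathbf 1^\top t'$. This is a convex quadratic in $(\beta,v)$, and it equals $\phi_\alpha\ge0$ at consistent points. Its coefficients are at most $n^{O(1)}\delta^{-2}$ in absolute value. Thus $q^0$ and its partial derivatives are bounded in absolute value by $\delta^{-3}$ on the unit cube. Define
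$$
\psi=\|H\beta-h\|^2+\sum_i\big(\beta_i\mathbf 1^\top v_i^0+(1-\beta_i)\mathbf 1^\top v_i^1\big),
$$
$$
q_{\alpha,u}=q^0+\delta^{-3}\psi+\frac{\|v\|^2}{3m^2}+6m^2\delta^{-6}\sum_i(\beta_i^2-\beta_i).
$$

**Lemma 5.6 (Hard Instances).** The function $q_{\alpha,u}$ is convex, is nonnegative on $\mathcal X$, and has norm at most $\delta^{-7}/2$. At consistent points, $0\le q_{\alpha,u}-\phi_\alpha(\beta,t)\le1/m$.

*Proof.* The only nonconvex terms are $\delta^{-3}\beta_i\mathbf 1^\top(v_i^0-v_i^1)$. With $v_i=(v_i^0,v_i^1)$, each is bounded in absolute value by
$$
\sqrt6\,\delta^{-3}|\beta_i|\|v_i\|\le\frac{\|v_i\|^2}{3m^2}+6m^2\delta^{-6}\beta_i^2.
$$
This proves convexity. The norm is at most $n^{O(1)}\delta^{-6}\le\delta^{-7}/2$.

On $\mathcal X$ the last sum in $q_{\alpha,u}$ vanishes. If $H\beta\ne h$, then $\psi\ge1$. If $H\beta=h$, then setting every $v_i^{1-\beta_i}$ to zero reaches a consistent point at $\ell_1$-distance $\psi$. In both cases the bounds on $q^0$ give $q^0+\delta^{-3}\psi\ge0$. Finally, at consistent points $\psi=0$ and $\|v\|^2\le3m$. ∎

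### 5.6 Proof of the lower bound

*Proof of Theorem 3.2.* Suppose that an $\epsilon$-accurate formulation has
$$
r\le2^p\qquad\text{and}\qquad T2^N\le\delta^{-\theta m/4}.\tag{8}
$$
Since $m$ and $p$ are $\Theta(n)$ and $\delta=\epsilon^{1/8}$, it suffices to derive a contradiction. For large $n$, the parameters in Lemma 5.1 satisfy $r'\le2^{p+1}$ and $R\le2\delta^{-\theta m/4}$.

For $b\in\{0,1\}^\Sigma$ and $x\in([0,1]^3)^m$, take the consistent point with $\beta=\beta(b)$ and $v_i^{\beta_i}=x_i$. Apply Lemma 5.1 to $\delta^7q_{\alpha,u}$ at this point, and divide by $\delta^7$. The additive error becomes $2\delta\le1/m$. By Lemma 5.6, for all $\alpha,u,b,x$,
$$
0\le\mathsf I+\mathsf S-\phi_\alpha(\beta(b),t)\le\frac2m,\qquad t_i=a_i+\frac{\rho(u_i,x_i)}\delta.\tag{9}
$$
Here the Ising part and the semidefinite part are
$$
\mathsf I=\sum_{j=1}^Rf_j(\alpha,u)g_j(b,x),\qquad\mathsf S=\langle A(\alpha,u),B(b,x)\rangle.
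$$
All terms are nonnegative, so each product $f_jg_j$ is at most $2\delta^{-3}$.

*Step 1: two test distributions.* Let $D$ be a common denominator of all the vectors $\kappa(a,J)$ in Lemma 5.4, and let $G_s=D^{-1}\mathbb Z^d\cap[-s,s]^d$. Then
$$
|G_{m+1}|/|G_m|\le(1+1/m)^d\le2.
$$
Draw $\kappa$ uniformly from $G_m$ and $\kappa'$ uniformly from $G_{m+1}$, and set
$$
\tau=\delta H^\top\kappa,\qquad\tau'=\delta(H^\top\kappa'-a).
$$
Write $\mathbb E^1$ for expectation over $\kappa$ and $(u,x)\sim\mu_\tau$, and $\mathbb E^0$ for expectation over $\kappa'$ and $(u,x)\sim\mu_{\tau'}$.

Under $\mathbb E^1$ we have $t=a+H^\top\kappa$, and the law of $(u,x)$ does not depend on $(\alpha,b)$. Under $\mathbb E^0$ we have $t=H^\top\kappa'$. Lemma 5.5 and (9) therefore give $\mathbb E^0\mathsf I\le4/m$.

*Step 2: the Ising part is small under both.* Fix $(\alpha,b)$. The coordinates of $\tau$ and $\tau'$ lie in a finite set $\Theta\subset[-6m\delta,6m\delta]$. Apply Lemma 5.2 with this set to each product in $\mathsf I$, and add the results. This gives one family of functions $F_J$ with
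$$
\mathbb E^1\mathsf I=\sum_J\mathbb EF_J(\tau_J),\qquad\mathbb E^0\mathsf I=\sum_J\mathbb EF_J(\tau'_J),
$$
$$
0\le F_J\le2R\delta^{-3}3^m(24\pi m\delta)^{|J|}.
$$

Suppose $|J|\le\theta m$. The shift $\kappa'=\kappa+\kappa(a,J)$ maps $G_m$ injectively into $G_{m+1}$ and makes $\tau'_J=\tau_J$. Since $F_J\ge0$, it follows that
$$
\mathbb EF_J(\tau_J)\le2\,\mathbb EF_J(\tau'_J).
$$
For the remaining sets, use $6^{1/\theta}\cdot24\pi m\le\delta^{-1/2}$. Their total contribution is at most
$$
2R\delta^{-3}6^m(24\pi m\delta)^{\theta m}\le4\delta^{\theta m/4-3}\le\frac1m.
$$
Hence, for every $(\alpha,b)$,
$$
0\le\mathbb E^1\mathsf I\le2\,\mathbb E^0\mathsf I+\frac1m\le\frac9m.
$$

*Step 3: the semidefinite part cannot make up the difference.* By Step 2, Lemma 5.5 and (9), for every $(\alpha,b)$,
$$
\Big|\mathbb E^1\mathsf S-\big(m(|b_\alpha|-p/2)^2-1\big)\Big|\le\frac9m.
$$
Applying $\tilde{\mathbb E}$ and using (4), we obtain
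$$
\tilde{\mathbb E}\,\mathbb E^1\mathsf S\le-1+\frac{9(p+1)}m\le-\frac12.\tag{10}
$$

On the other hand, fix any $(u,x)$ that can occur under $\mathbb E^1$. As a function of $(\alpha,b)$, the part $\mathsf S$ has a semidefinite factorization of order $r'\le2^{p+1}$. By (9) and Lemma 5.5 it is at most $mp^2$. Lemma 5.3 gives
$$
\tilde{\mathbb E}\,\mathsf S\ge-3(p+1)mp^2\,2^{(1-p)/2}\ge-\frac14
$$
for large $n$. Because the law of $(u,x)$ does not depend on $(\alpha,b)$, the operations $\mathbb E^1$ and $\tilde{\mathbb E}$ commute. Averaging the last inequality contradicts (10). Thus (8) is impossible, which proves (2). ∎
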